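# On the convergence of the Broyden–like matrices: an exact criterion at regular roots and sharp conditions on the steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Broyden–like method for $F(u)=0$ in $\mathbb R^n$, with updating parameters in a compact subset of $(0,2)$. We assume that its relative linearization errors at a root $\bar u$ are summable, as they are in the usual setting of local superlinear convergence. For invertible $F'(\bar u)$ we prove that the generated matrices $B_k$ converge if and only if the skew-symmetric parts of $F'(\bar u)^{-1}B_k$ converge, and if and only if an explicit series formed from consecutive steps converges. It then suffices that the angles between the lines spanned by consecutive steps are square summable. A theorem of Mannel requires summable angles and a further hypothesis tied to the updating parameters. Square summability is automatic if the second smallest singular value of $B_k-F'(\bar u)$ does not tend to zero. For invertible $F'(\bar u)$ we also determine exactly which matrices can be cluster points of a divergent sequence $(B_k)$. Examples with $F\in C^\infty$ show that the summability exponent 2 is optimal for $n\ge3$. If singular Jacobians are admitted, the optimal exponent is 1 for $n\ge2$.

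**Keywords** Broyden–like method · Broyden's method · quasi-Newton methods · convergence of Broyden–like matrices · systems of nonlinear equations

**Mathematics Subject Classification** 49M15 · 65H10 · 90C53

## 1 Introduction

This paper is concerned with the question of when the matrices of the Broyden–like method have a limit. The question has a long history, cf. the surveys [4, Example 5.3] and [7, p. 306]. Our starting point is the main theorem of Mannel [11], which derives convergence from summability of the changes in the step directions. Under the summability condition (1) below, our contributions are

- a necessary and sufficient condition for convergence of the matrices at a regular root, in every dimension and for all admissible updating parameters,
- a proof that square summable changes of direction suffice at a regular root, and that this property follows from a rank condition observed in the experiments of [11],
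- a description of all matrices that can be cluster points of a divergent sequence at a regular root,
- examples showing that our summability conditions are sharp, both with and without invertibility of the Jacobian.

For $F:\mathbb R^n\to\mathbb R^n$ the method is the following, cf. [15]. Broyden's method [1] is the case $(\sigma_k)\equiv1$.

> **Algorithm BL: Broyden–like method**
>
> **Input:** $u^0\in\mathbb R^n$, invertible $B_0\in\mathbb R^{n\times n}$, $0<\sigma_{\min}\le\sigma_{\max}<2$
>
> **For** $k=0,1,2,\dots$
> 1. Stop if $F(u^k)=0$.
> 2. Find $s^k$ with $B_ks^k=-F(u^k)$. Set $u^{k+1}:=u^k+s^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
> 3. Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and set $B_{k+1}:=B_k+\sigma_k(y^k-B_ks^k)(s^k)^T/\|s^k\|^2$.

A *run* is an execution of the algorithm with infinitely many iterations. Given a run and a root $\bar u$ with Jacobian $A:=F'(\bar u)$, we write

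$$E_k:=B_k-A,\qquad \hat s^k:=\frac{s^k}{\|s^k\|},\qquad \zeta_k:=\min\bigl\{\|\hat s^{k+1}-\hat s^k\|,\|\hat s^{k+1}+\hat s^k\|\bigr\}.$$

The root is *regular* if $A$ is invertible. Throughout we assume

$$\sum_{k=0}^\infty\|R^k\|<\infty,\qquad\text{where}\quad R^k:=\frac{y^k-As^k}{\|s^k\|}. \tag{1}$$

Let us first recall what is known. If the steps are uniformly linearly independent, then $B_k\to A$, see [15, Theorem 5.7] and [9]. The experiments in [11] indicate that this hypothesis rarely holds. Convergence has also been established for systems with a single nonlinear equation and suitable $B_0$ [12], and for a class of singular problems [13]. The result closest to ours is [11, Theorem 2]. It gives $\sum_k\|B_{k+1}-B_k\|<\infty$ if $F'$ satisfies a Hölder condition at $\bar u$, $(B_k)$ is bounded, (1) holds, and

$$\sum_{k=0}^\infty\|E_{k+1}\hat s^k\|<\infty\qquad\text{and}\qquad\sum_{k=0}^\infty\zeta_k<\infty. \tag{2}$$

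The first condition in (2) is verified there when $\sigma_k$ tends to 1 fast enough, and it is suggested that some such restriction is needed.

Our main result, Theorem 1, says that at a regular root $(B_k)$ converges *if and only if* the series

$$\sum_{k=0}^\infty\sigma_k\,\frac{s^{k+1}(s^k)^T-s^k(s^{k+1})^T}{\|s^k\|^2} \tag{3}$$

converges. As a consequence, for convergence of $(B_k)$ at a regular root both conditions in (2) can be replaced by

$$\sum_{k=0}^\infty\zeta_k^2<\infty. \tag{4}$$

Condition (4) holds whenever only one singular value of $E_k$ tends to zero. This is the behavior reported in [11, Section 5] for all test problems without affine components.

Under (4) the updates need not be summable (Theorem 6), so convergence cannot be proved by bounding the length of the path $(B_k)$. Instead, we show that $E_kE_k^T$ and certain spectral data of $A^{-1}B_k$ converge along every run. We then show that these data and the skew-symmetric part determine a cluster point uniquely.

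The same analysis locates all possible failures of convergence at regular roots. Let $g$ and $m$ be the geometric and the algebraic multiplicity of 1 as an eigenvalue of $A^{-1}B$. By Theorems 3 and 5, a matrix $B$ is a cluster point of a divergent sequence $(B_k)$, for some $F$ with Jacobian $A$ at the root, exactly if

$$B\text{ is invertible}\qquad\text{and}\qquad 2\le g<m. \tag{5}$$

Without invertibility of $A$, the conclusion $\sum_k\|B_{k+1}-B_k\|<\infty$ follows from (1) and the second condition in (2) alone (Theorem 4). Both exponents are optimal in the following sense. Let $(\omega_k)$ be positive and nonincreasing. At regular roots with $n\ge3$, the bound $\zeta_k\le\omega_k$ guarantees convergence of $(B_k)$ precisely when $\sum_k\omega_k^2<\infty$. For arbitrary Jacobians and $n\ge2$, it does so precisely when $\sum_k\omega_k<\infty$. The examples behind these statements are of class $C^\infty$; we make no sharpness claim for analytic $F$.

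We mention some further related work. Convergence of quasi-Newton matrices without uniform linear independence was proved for rank-two methods in minimization by Ge and Powell [6] and by Stoer [18]. For linear $F$, the subspace structure behind the finite termination of Broyden's method was studied by Gay [5] and O'Leary [16]. Our examples prescribe a trajectory and then fit a function to it. This technique has been used for the BFGS method, for instance by Mascarenhas [14] and by Liu, Li and Wen [10].

Section 2 contains the assumption and auxiliary results. Section 3 treats regular roots, and Section 4 admits singular Jacobians. The examples are constructed in Section 5, and Section 6 is a summary.

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean and the spectral norm. The singular values of $M\in\mathbb R^{n\times n}$ are $\Lambda_1(M)\le\dots\le\Lambda_n(M)$. We write $\langle\cdot\rangle$ for the linear span, $P_Z$ for the orthogonal projector onto a subspace $Z$, and $e_1,\dots,e_n$ for the standard basis. A sequence *diverges* if it has no limit. For a run we set

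$$\Delta_k:=B_{k+1}-B_k,\qquad\varepsilon_k:=\|\Delta_k\|,\qquad\rho_k:=\frac{\|s^{k+1}\|}{\|s^k\|}.$$

A sequence of vectors or matrices belongs to $\ell^p$ if its norms do. We write $X_k\simeq Y_k$ if $(X_k-Y_k)\in\ell^1$. This relation is preserved under multiplication by bounded sequences, and $X_{k+1}\simeq X_k$ implies that $(X_k)$ converges. The product of two $\ell^2$ sequences is $\simeq0$.

For unit vectors let $d(v,w):=\min\{\|v-w\|,\|v+w\|\}$. This function satisfies the triangle inequality, and $\zeta_k=d(\hat s^k,\hat s^{k+1})$. If $\theta\in[0,\pi/2]$ is the angle between $\langle v\rangle$ and $\langle w\rangle$, then

$$\|vw^T-wv^T\|=\sin\theta\le d(v,w)=2\sin(\theta/2)\le\sqrt2\,\sin\theta. \tag{6}$$

### 2.2 The standing assumption

**Assumption 1** *The sequences $(u^k)$ and $(B_k)$ form a run of Algorithm BL, $F$ is differentiable at a root $\bar u$, and (1) holds with $A=F'(\bar u)$.*

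*Remark 1* Suppose that $F$ is differentiable near $\bar u$ with $\|F'(u)-A\|\le L\|u-\bar u\|^\alpha$ for some $L,\alpha>0$, and that $u^k\to\bar u$. For large $k$ the mean value inequality gives
$$\|R^k\|\le L\max\{\|u^k-\bar u\|,\|u^{k+1}-\bar u\|\}^\alpha.$$
Hence (1) holds if $\sum_k\|u^k-\bar u\|^\alpha<\infty$, in particular under r-linear convergence. For invertible $A$, this covers every run starting sufficiently close to $(\bar u,A)$, cf. [11, Theorem 1].

### 2.3 Basic properties of the Broyden–like method

In a run $s^k\neq0$ for all $k$. The vector $y^k-B_ks^k$ equals both $\|s^k\|(R^k-E_k\hat s^k)$ and $F(u^{k+1})=-B_{k+1}s^{k+1}$. Therefore

$$\Delta_k=\sigma_k\bigl(R^k-E_k\hat s^k\bigr)(\hat s^k)^T=-\sigma_k\rho_kB_{k+1}\hat s^{k+1}(\hat s^k)^T. \tag{7}$$

In particular, $\Delta_k=\Delta_k\hat s^k(\hat s^k)^T$. The second expression in (7) can be rewritten as

$$B_k=B_{k+1}T_k,\qquad T_k:=I+\sigma_k\frac{s^{k+1}(s^k)^T}{\|s^k\|^2}. \tag{8}$$

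By induction, all $B_k$ and $T_k$ are invertible.

The next lemma is essentially [11, Theorem 1, part 2)] and rests on the classical Frobenius norm argument, cf. [2, 15]. We include a proof because we assume only (1).

**Lemma 1** *Let Assumption 1 hold. Then $(E_k)$ is bounded, the sequences $(E_k\hat s^k)$, $(E_k\hat s^{k+1})$ and $(\varepsilon_k)$ belong to $\ell^2$, and $\Delta_kE_k^T\simeq0$. Moreover, $(E_kE_k^T)$ converges, and hence so does each singular value of $E_k$.*

*Proof* By (7),
$$E_{k+1}=E_k\bigl(I-\sigma_k\hat s^k(\hat s^k)^T\bigr)+\sigma_kR^k(\hat s^k)^T.$$
The matrix in parentheses has norm at most 1, so $(E_k)$ is bounded by (1). It follows that
$$E_{k+1}E_{k+1}^T-E_kE_k^T\simeq-\sigma_k(2-\sigma_k)E_k\hat s^k(E_k\hat s^k)^T.$$
The numbers $\sigma_k(2-\sigma_k)$ are bounded away from zero. Taking traces and summing thus gives $(E_k\hat s^k)\in\ell^2$, and the same relation then shows that $(E_kE_k^T)$ converges. From (7) we obtain $(\varepsilon_k)\in\ell^2$. The remaining claims follow from $E_k\hat s^{k+1}=E_{k+1}\hat s^{k+1}-\Delta_k\hat s^{k+1}$ and $\Delta_kE_k^T=\Delta_k\hat s^k(E_k\hat s^k)^T$. □

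### 2.4 Auxiliary results

We need two facts from linear algebra. The first bounds the angle between two approximate null vectors.

**Lemma 2** *Let $M\in\mathbb R^{n\times n}$ and let $v,w$ be unit vectors in a two-dimensional subspace $Z$. Then*
$$\Lambda_2(M)\,d(v,w)\le\|MP_Z\|\,d(v,w)\le\sqrt2\,\bigl(\|Mv\|+\|Mw\|\bigr).$$

*Proof* The first inequality follows from the Courant–Fischer theorem. For the second we may assume that the angle $\theta$ in (6) is positive. Every unit vector in $Z$ is then of the form $\alpha v+\beta w$ with $|\alpha|,|\beta|\le1/\sin\theta$. Thus $\|MP_Z\|\sin\theta\le\|Mv\|+\|Mw\|$, and (6) applies. □

The second fact will give uniqueness of cluster points. Its proof adapts a standard argument from the inertia theory of the Lyapunov equation, cf. [17].

**Lemma 3** *Let $E,\tilde E\in\mathbb R^{n\times n}$ satisfy $EE^T=\tilde E\tilde E^T$. If $D:=\tilde E-E$ is symmetric and $\operatorname{ran}D\subset\ker(E^n)$, then $D=0$.*

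*Proof* Expanding $\tilde E\tilde E^T$ gives
$$ED+DE^T+D^2=0.$$
Thus $ED=-D(E^T+D)$, so $U:=\operatorname{ran}D$ is invariant under $E$. Suppose $U\neq\{0\}$. As $E$ is nilpotent on $U$, the space $EU$ is a proper subspace of $U$. Choose $w\in U\setminus\{0\}$ orthogonal to $EU$. Since $Dw\in U$, we obtain
$$\|Dw\|^2=-2w^TEDw=0.$$
Hence $w\in\ker D=U^\perp$, a contradiction. □

## 3 Conditions for the convergence of the Broyden–like matrices at regular roots

In this section $A$ is invertible. Replacing $F$ by $A^{-1}F$ and $B_k$ by $A^{-1}B_k$ gives a run with the same iterates that again satisfies Assumption 1. We may therefore assume $A=I$ in the proofs.

### 3.1 Properties shared by all cluster points

Lemma 1 uses only the first expression in (7). The second expression adds that the range of each update is an approximate null direction of $E_k$.

**Lemma 4** *Let Assumption 1 hold with $A=I$. Then $(\rho_k)\in\ell^2$ and*

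$$\Delta_k\simeq-\sigma_k\rho_k\hat s^{k+1}(\hat s^k)^T,\qquad E_k\Delta_k\simeq0,\qquad E_{k+1}\Delta_k\simeq0. \tag{9}$$

*Every cluster point of $(B_k)$ is invertible.*

*Proof* By (7),
$$\Delta_k=-\sigma_k\rho_k\bigl(\hat s^{k+1}+E_{k+1}\hat s^{k+1}\bigr)(\hat s^k)^T.$$
Lemma 1 gives $\varepsilon_k/(\sigma_k\rho_k)\to1$, so $(\rho_k)\in\ell^2$. Consequently $\rho_kE_{k+1}\hat s^{k+1}\simeq0$ and $\rho_kE_k\hat s^{k+1}\simeq0$, which yields (9).

Set $x_k:=\sigma_k\rho_k(\hat s^k)^T\hat s^{k+1}$. By (8), $\det B_k=(1+x_k)\det B_{k+1}$ with $1+x_k\ne0$. Using $(x_k)\in\ell^2$ and (9), we find
$$\ln|\det B_k|-\ln|\det B_{k+1}|=\ln|1+x_k|\simeq x_k\simeq\operatorname{tr}B_k-\operatorname{tr}B_{k+1}.$$
Since $(B_k)$ is bounded, summation shows that $(\ln|\det B_k|)$ is bounded. This proves the last claim. □

**Lemma 5** *Let Assumption 1 hold with $A=I$. Then:*

1) *The characteristic polynomials of the matrices $E_k$ converge.*
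2) *There is an orthogonal projector $\Pi$ such that $(\Pi E_k)$ and $(E_k\Pi)$ converge and $\ker(E^n)=\ker\Pi$ for every cluster point $E$ of $(E_k)$.*

*Proof* **Proof of 1):** For each fixed integer $j\ge2$, (9) gives
$$\operatorname{tr}(E_{k+1}^j)-\operatorname{tr}(E_k^j)=j\operatorname{tr}(E_k^{j-1}\Delta_k)+O(\varepsilon_k^2)\simeq0.$$
Hence $\operatorname{tr}(E^j)$ has the same value for all cluster points $E$. For small $|z|$ we have
$$\sum_{j\ge2}\operatorname{tr}(E^j)z^{j-2}=\sum_\lambda\frac{\lambda^2}{1-\lambda z},$$
where $\lambda$ runs through the eigenvalues of $E$ with multiplicity. The poles and residues of this rational function determine the nonzero eigenvalues and their multiplicities. All cluster points therefore have the same characteristic polynomial $p$. As $(E_k)$ is bounded, 1) follows.

**Proof of 2):** Let $m$ be the multiplicity of 0 as a root of $p$. Let $\Gamma$ be a positively oriented circle centered at 0 with no nonzero root of $p$ on or inside it. We consider only large $k$. By 1), exactly $m$ eigenvalues of $E_k$ lie inside $\Gamma$. By 1) and Cramer's rule, the resolvents $S_k(z):=(zI-E_k)^{-1}$ are bounded uniformly in $k$ and $z\in\Gamma$. The spectral projectors
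$$Q_k:=\frac1{2\pi i}\oint_\Gamma S_k(z)\,dz$$
are thus real and bounded, have rank $m$, and commute with $S_k(z)$, cf. [8, Chapter I, §5]. Integrating $z^{-1}I-S_k(z)=-z^{-1}S_k(z)E_k$ gives

$$I-Q_k=M_kE_k,\qquad M_k:=-\frac1{2\pi i}\oint_\Gamma z^{-1}S_k(z)\,dz, \tag{10}$$

where $(M_k)$ is bounded. By (9), $(I-Q_k)\Delta_k\simeq0$ and $(I-Q_{k+1})\Delta_k\simeq0$. The identity $S_{k+1}-S_k=S_k\Delta_kS_{k+1}$ now yields
$$(I-Q_k)Q_{k+1}=(I-Q_k)(Q_{k+1}-Q_k)=\frac1{2\pi i}\oint_\Gamma S_k(z)(I-Q_k)\Delta_kS_{k+1}(z)\,dz\simeq0.$$
In the same way, $S_{k+1}-S_k=S_{k+1}\Delta_kS_k$ yields $(I-Q_{k+1})Q_k\simeq0$.

Let $\Pi_k$ be the orthogonal projector onto $(\operatorname{ran}Q_k)^\perp$. Then $\Pi_k=\Pi_k(I-Q_k)$ and $I-\Pi_k=Q_k(I-\Pi_k)$, so
$$\Pi_k(I-\Pi_{k+1})=\Pi_k(I-Q_k)Q_{k+1}(I-\Pi_{k+1})\simeq0.$$
Likewise $\Pi_{k+1}(I-\Pi_k)\simeq0$. Therefore
$$\Pi_k-\Pi_{k+1}=\Pi_k(I-\Pi_{k+1})-\bigl(\Pi_{k+1}(I-\Pi_k)\bigr)^T\simeq0,$$
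and $(\Pi_k)$ converges to an orthogonal projector $\Pi$ of rank $n-m$.

By (10) and symmetry, $\Pi_k=\Pi_kM_kE_k=E_k^TM_k^T\Pi_k$. Thus (9) gives $\Pi_k\Delta_k\simeq0$, and Lemma 1 gives $\Delta_k\Pi_k\simeq0$. Together with $\Pi_{k+1}\simeq\Pi_k$ this shows
$$\Pi_{k+1}E_{k+1}\simeq\Pi_kE_k\qquad\text{and}\qquad E_{k+1}\Pi_{k+1}\simeq E_k\Pi_k.$$
Hence $(\Pi_kE_k)$ and $(E_k\Pi_k)$ converge, and so do $(\Pi E_k)$ and $(E_k\Pi)$.

Finally, let $E_k\to E$ along a subsequence. Along it, $Q_k$ tends to the spectral projector $Q$ of $E$ associated with $\Gamma$, whose range is the $m$-dimensional space $\ker(E^n)$. From $\Pi_kQ_k=0$ we get $\Pi Q=0$. Comparing dimensions gives $\ker(E^n)=\ker\Pi$. □

### 3.2 A necessary and sufficient condition

We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold and let $A$ be invertible. Then the following are equivalent.*

1) *The sequence $(B_k)$ converges.*
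2) *The sequence $\bigl(A^{-1}B_k-(A^{-1}B_k)^T\bigr)$ converges.*
3) *The series (3) converges.*

*In particular, $(B_k)$ converges if $\sum_k\rho_k\zeta_k<\infty$.*

*Proof* Let $A=I$. The $k$-th term of (3) is
$$W_k:=\sigma_k\rho_k\bigl(\hat s^{k+1}(\hat s^k)^T-\hat s^k(\hat s^{k+1})^T\bigr).$$
By (9), $\Delta_k-\Delta_k^T\simeq-W_k$. Hence 2) and 3) are equivalent. Clearly 1) implies 2).

Assume 2) and let $E,\tilde E$ be cluster points of $(E_k)$. They have the same skew-symmetric part, so $D:=\tilde E-E$ is symmetric. Lemma 1 gives $EE^T=\tilde E\tilde E^T$. Lemma 5 gives $\Pi D=0$, that is, $\operatorname{ran}D\subset\ker(E^n)$. By Lemma 3, $D=0$. The bounded sequence $(E_k)$ thus has a single cluster point, which proves 1).

The last claim holds because $\|W_k\|\le2\rho_k\zeta_k$ by (6). □

### 3.3 Three sufficient conditions

**Theorem 2** *Let Assumption 1 hold and let $A$ be invertible. Then each of the following conditions implies that $(B_k)$ converges.*

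1) $\sum_k\zeta_k^2<\infty$.
2) *$n\ge2$ and $\Lambda_2(E_k)$ does not tend to zero.*
3) *$\sum_k\operatorname{dist}(\hat s^k,Z)^2<\infty$ for some subspace $Z$ with $\dim Z\le2$.*

*Moreover, 2) implies 1).*

*Proof* **Proof of 1):** Lemma 4 gives $(\rho_k)\in\ell^2$. Thus $\sum_k\rho_k\zeta_k<\infty$, and Theorem 1 applies.

**Proof of 2):** By Lemma 1, $\Lambda_2(E_k)$ has a positive limit. Lemma 2 yields

$$\Lambda_2(E_k)\,\zeta_k\le\sqrt2\,\bigl(\|E_k\hat s^k\|+\|E_k\hat s^{k+1}\|\bigr). \tag{11}$$

The right-hand side belongs to $\ell^2$, so condition 1) holds.

**Proof of 3):** If $n=1$, then $(\zeta_k)\equiv0$. Otherwise we may enlarge $Z$ so that $\dim Z=2$. Since
$$\|\Delta_k(I-P_Z)\|=\varepsilon_k\operatorname{dist}(\hat s^k,Z)$$
is summable, $(E_k(I-P_Z))$ converges. Hence $E_kP_ZE_k^T=E_kE_k^T-E_k(I-P_Z)E_k^T$ converges, and $\|E_kP_Z\|$ has a limit $c\geq0$. If $c=0$, then $(E_k)$ converges.

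Let $c>0$, and let $v^k$ be a unit vector in $Z$ nearest to $\hat s^k$. Then $\|v^k-\hat s^k\|\le\sqrt2\operatorname{dist}(\hat s^k,Z)$, so $(E_kv^k)$ and $(E_kv^{k+1})$ belong to $\ell^2$ by Lemma 1. Lemma 2 shows $(d(v^k,v^{k+1}))\in\ell^2$. The triangle inequality now gives condition 1). □

*Remark 2* A variant of the main theorem of [11] assumes that the distances of $\hat s^k$ to a fixed line are summable, cf. [11, Corollary 3]. Condition 3) asks only for square summable distances to a plane. It holds trivially if $n\le2$. By the subspace property in [12], it also holds if all but two components of $F$ are affine and $B_0$ agrees with $A$ in the corresponding rows.

### 3.4 A condition based on a single cluster point

**Theorem 3** *Let Assumption 1 hold and let $A$ be invertible. Then the characteristic polynomials of $A^{-1}B_k$ converge. If $(B_k)$ diverges, then every cluster point $B$ of $(B_k)$ satisfies (5).*

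*Proof* Let $A=I$. The first claim follows from Lemma 5, and $B$ is invertible by Lemma 4. With $E:=B-I$ we have $g=\dim\ker E$ and $m=\dim\ker(E^n)$. By Lemmas 1 and 5, neither number depends on the choice of the cluster point. Since $E_k\hat s^k\to0$, we have $1\le g\le m$.

If $g=m$, then every cluster point $E$ satisfies $\ker E=\ker\Pi$. Hence $E=E\Pi=\lim_kE_k\Pi$, and $(E_k)$ converges. If $1=g<m$, then $n\geq2$ and $\Lambda_2(E)>0$, so $(E_k)$ converges by Theorem 2. Divergence therefore requires $2\le g<m$. □

## 4 Application to problems with possibly singular Jacobian

We now drop the invertibility of $A$. Part 1) of the next theorem contains [11, Theorem 2, part 1)] and shows that the first condition in (2) is redundant.

**Theorem 4** *Let Assumption 1 hold.*

1) *If $\sum_k\zeta_k<\infty$, then $\sum_k\varepsilon_k<\infty$. The converse holds if $n\ge2$ and $\Lambda_2(E_k)\not\to0$. If $(\zeta_k)$ and $(R^k)$ tend to zero r-linearly, then so does $(\varepsilon_k)$.*
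2) *If $\sum_kd(\hat s^k,\bar s)^2<\infty$ for some unit vector $\bar s$, then $(B_k)$ converges.*
3) *If $\dim\ker A=1$ and $\inf_k\rho_k>0$, then $(B_k)$ converges.*

*Proof* **Proof of 1):** Put $a_k:=\|E_k\hat s^k\|$, $q:=\sup_k|1-\sigma_k|<1$ and $C:=\sup_k\|E_k\|$. Since $E_{k+1}\hat s^k=(1-\sigma_k)E_k\hat s^k+\sigma_kR^k$, we have
$$a_{k+1}\le\|E_{k+1}\hat s^k\|+C\zeta_k\le qa_k+2\|R^k\|+C\zeta_k.$$
Consequently,
$$a_k\le q^ka_0+\sum_{j<k}q^{k-1-j}\bigl(2\|R^j\|+C\zeta_j\bigr).$$
Together with $\varepsilon_k\le2(a_k+\|R^k\|)$, this proves the first and the last claim. The converse follows from (11), because $a_k\le\varepsilon_k/\sigma_{\min}+\|R^k\|$ and $\|E_k\hat s^{k+1}\|\le a_{k+1}+\varepsilon_k$.

**Proof of 2):** The numbers $\|\Delta_k(I-\bar s\bar s^T)\|\le\varepsilon_kd(\hat s^k,\bar s)$ are summable, so $(E_k(I-\bar s\bar s^T))$ converges. In addition, $\|E_k\bar s\|\le a_k+Cd(\hat s^k,\bar s)\to0$.

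**Proof of 3):** By (7), $\|B_{k+1}\hat s^{k+1}\|=\varepsilon_k/(\sigma_k\rho_k)$ is square summable. Hence $A\hat s^k=B_k\hat s^k-E_k\hat s^k$ is square summable, and so is $\operatorname{dist}(\hat s^k,\ker A)$. By (6), part 2) applies with a unit vector $\bar s\in\ker A$. □

*Remark 3* The condition $\inf_k\rho_k>0$ holds if the quotients $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|$ eventually stay in a compact subset of $(0,1)$, as in the setting of Decker and Kelley [3]. Part 3) complements [11, Theorem 7] and [13]. It gives no rate, but it needs neither second derivatives nor $\sigma_k\to1$.

## 5 Examples and sharpness

Section 5.1 provides tools for constructing runs, and Section 5.2 applies them.

### 5.1 Design of the examples

In all examples $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ and the iterates tend to $\bar u=0$ at least r-linearly. Assumption 1 therefore holds by Remark 1.

Suppose that summable nonzero vectors $s^k$ and invertible matrices $B_k$ satisfy (8), and that

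$$F(u^k)=-B_ks^k\quad\text{for all }k,\qquad\text{where}\quad u^k:=-\sum_{j\ge k}s^j. \tag{12}$$

Then $y^k-B_ks^k=-B_{k+1}s^{k+1}$, so (8) is exactly the update formula and $(u^k,B_k)$ is a run. To achieve (12) we use a standard interpolation by bump functions, cf. [10, Lemma 4.1].

**Lemma 6** *Let $p^j\in\mathbb R^n$ satisfy $0<\|p^{j+1}\|\le\|p^j\|/2$. Let $L_j(u)=f^j+J_j(u-p^j)$ be affine maps such that, for every $N\in\mathbb N$, $\|f^j\|+\|J_j\|=O(\|p^j\|^N)$ as $j\to\infty$. Then there is $f\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $f(0)=0$, $f'(0)=0$, and $f(u)=L_j(u)$ whenever $\|u-p^j\|\le\|p^j\|/8$.*

*Proof* Let $\chi$ be smooth, equal to 1 for $\|x\|\le1/8$, and equal to 0 for $\|x\|\ge1/4$. Set
$$f(u):=\sum_j\chi\Bigl(\frac{u-p^j}{\|p^j\|}\Bigr)L_j(u).$$
The summands are supported in the disjoint annuli $\frac34\|p^j\|\le\|u\|\le\frac54\|p^j\|$. Thus $f$ is smooth away from 0. There, $f$ and each of its derivatives are $O(\|u\|^N)$ as $u\to0$, for every $N$. By induction on the order, all derivatives exist at 0, vanish at 0, and are continuous. □

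It is convenient to design the matrices for the linear map $F(u)=u$, allowing a restart in an arbitrary direction whenever the root is hit.

**Definition 1** Let $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$. A *model* consists of unit vectors $t^k$, numbers $r_k\in[-\frac1{10},\frac1{10}]$ and invertible matrices $C_k$ such that $(C_k)$ and $(C_k^{-1})$ are bounded and, for all $k\geq0$,

$$C_{k+1}=C_k-\sigma_k(C_k-I)t^k(t^k)^T,\qquad(C_k-I)t^k=r_kC_{k+1}t^{k+1}. \tag{13}$$

Restarts correspond to $r_k=0$. The next lemma shows that every model is closely followed by an actual run.

**Lemma 7** *For every model there are $F\in C^\infty$ with $F(0)=0$, $F'(0)=I$, and a run with the given $(\sigma_k)$ such that*
$$\|u^{k+1}\|\le\tfrac18\|u^k\|,\qquad\hat s^k=\pm t^k,\qquad B_k\simeq C_k.$$

*Proof* Let $h_0\in(0,\frac1{10}]$. Define recursively
$$\eta_k:=\begin{cases}|h_k|^{k+1}&\text{if }r_k=0,\\0&\text{otherwise,}\end{cases}\qquad h_{k+1}:=(r_k+\eta_k)h_k,\qquad s^k:=h_kt^k.$$
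Then $0<|h_{k+1}|\le|h_k|/10$ and $\sum_{j\ge k}\eta_j\le2|h_k|^{k+1}$. The points $u^k$ in (12) satisfy $\frac89|h_k|\le\|u^k\|\le\frac{10}9|h_k|$, so $\|u^{k+1}\|\le\|u^k\|/8$.

The matrix in (8) is $T_k=I+\sigma_k(r_k+\eta_k)t^{k+1}(t^k)^T$. By (13), $C_k=C_{k+1}\bigl(I+\sigma_kr_kt^{k+1}(t^k)^T\bigr)$, and therefore
$$C_{k+1}T_k=(I+N_k)C_k,\qquad N_k:=\sigma_k\eta_kC_{k+1}t^{k+1}(t^k)^TC_k^{-1}.$$
Here $\|N_k\|\le c\eta_k$ with $c$ independent of $k$ and $h_0$. Thus the products
$$G_k:=\lim_{l\to\infty}(I+N_l)\cdots(I+N_k)$$
exist and satisfy $G_k=G_{k+1}(I+N_k)$ as well as $\|G_k-I\|\le\exp(2c|h_k|^{k+1})-1$. Fix $h_0$ so small that all $G_k$ are invertible, and put $B_k:=G_kC_k$. Then
$$B_{k+1}T_k=G_{k+1}(I+N_k)C_k=B_k,$$
which is (8). Moreover, $\|B_k-C_k\|=O(|h_k|^{k+1})$.

It remains to arrange (12). The vectors $f^k:=-B_ks^k-u^k$ tend to zero. By the second equation in (13),
$$\begin{aligned}f^{k+1}-f^k&=h_k\bigl[(B_k-I)t^k-(r_k+\eta_k)B_{k+1}t^{k+1}\bigr]\\&=h_k\bigl[(B_k-C_k)t^k-r_k(B_{k+1}-C_{k+1})t^{k+1}-\eta_kB_{k+1}t^{k+1}\bigr]=O(|h_k|^{k+2}).\end{aligned}$$
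Summing from $k$ to infinity gives $f^k=O(|h_k|^{k+2})$, which is $O(\|u^k\|^N)$ for every $N$. Apply Lemma 6 with $p^k=u^k$ and $J_k=0$, and set $F(u):=u+f(u)$. □

Our models involve the recursion

$$b^{j+1}=b^j-\tau_j\bigl((b^j)^Tz^j\bigr)z^j,\qquad\|z^j\|=1, \tag{14}$$

which can turn a vector through infinitely many revolutions while its length stays bounded away from zero.

**Lemma 8** *Let $\tau_j\in(0,2)$ and $\psi_j\in(0,\frac12]$ satisfy $\psi_j\to0$, $\sum_j\tau_j\psi_j=\infty$ and $\sum_j\tau_j\psi_j^2<\infty$. Then*
$$\gamma:=\prod_j\bigl(1-\tau_j(2-\tau_j)\sin^2\psi_j\bigr)^{1/2}>0.$$
*For every two-dimensional subspace $Z$ and every $b^0\in Z\setminus\{0\}$ there are unit vectors $z^j\in Z$ such that the sequence (14) satisfies $|(b^j)^Tz^j|\le\psi_j\|b^0\|$ and has the circle $\{b\in Z:\|b\|=\gamma\|b^0\|\}$ as its set of cluster points.*

*Proof* Identify $Z$ with $\mathbb C$ and take $z^j:=(\sin\psi_j-i\cos\psi_j)\,b^j/|b^j|$. The real inner product of $b^j$ and $z^j$ is $|b^j|\sin\psi_j$. Hence $b^{j+1}=\mu_jb^j$ with
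$$\mu_j=1-\tau_j\sin^2\psi_j+i\tau_j\sin\psi_j\cos\psi_j,\qquad|\mu_j|^2=1-\tau_j(2-\tau_j)\sin^2\psi_j\in[\tfrac34,1].$$
Since $\sum_j\tau_j\psi_j^2<\infty$, we have $\gamma>0$, and $|b^j|$ decreases to $\gamma|b^0|$. The arguments of the $\mu_j$ lie in $(0,\pi/2)$ and tend to zero. They are at least $\operatorname{Im}\mu_j$, so their sum is infinite. Every point of the circle is therefore a cluster point. □

### 5.2 The examples

#### 5.2.1 Divergent sequences with a prescribed cluster point

The following result is the converse of Theorem 3.

**Theorem 5** *Let $A$ be invertible, let $B$ satisfy (5), and let $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$ be arbitrary. Then there are $F\in C^\infty$ with $F(0)=0$, $F'(0)=A$, and a run with these parameters such that $u^k\to0$ q-linearly and the cluster points of $(B_k)$ form a nonconstant closed curve through $B$.*

*Proof* As in Section 3 we may assume $A=I$. Let $E:=B-I$. Since $g<m$, there is a unit vector $a\in\ker E\cap\operatorname{ran}E$. Choose a unit vector $w\perp\ker E$ and $\beta>0$ with $Ew=\beta a$. Since $g\ge2$, there is a unit vector $v\in\ker E$ orthogonal to $a$. The vectors $a,v,w$ are orthonormal, and $E_*:=E-\beta aw^T$ annihilates all three.

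For $b\in Z:=\langle v,w\rangle$ put
$$C(b):=I+E_*+ab^T=(I+E_*)(I+ab^T).$$
As $C(\beta w)=B$ is invertible, so is $I+E_*$. Thus $C(b)^{-1}=(I-ab^T)(I+E_*)^{-1}$ exists and is bounded for bounded $b$. Furthermore,

$$C(b)a=a\qquad\text{and}\qquad(C(b)-I)z=(b^Tz)a\quad\text{for }z\in Z. \tag{15}$$

Apply Lemma 8 with $\tau_j:=\sigma_{2j}$ and $\psi_j:=1/(j+j_0)$, where $j_0\ge\max\{2,20\beta\}$ is an integer. Here $\gamma^2\ge\prod_{l\ge2}(1-l^{-2})=\frac12$. Choose $b^0\in Z$ with $\|b^0\|=\beta/\gamma\le2\beta$ and define
$$\begin{aligned}C_{2j}&:=C(b^j),&t^{2j}&:=z^j,&r_{2j}&:=(b^j)^Tz^j,\\C_{2j+1}&:=C(b^{j+1}),&t^{2j+1}&:=a,&r_{2j+1}&:=0.\end{aligned}$$
Then $|r_k|\le2\beta/j_0\le\frac1{10}$, and (13) follows from (14) and (15). The cluster points of $(C_k)$ are the matrices $C(b)$ with $b\in Z$ and $\|b\|=\beta$. These include $B$, and Lemma 7 completes the proof. □

#### 5.2.2 Sharpness of the summability conditions

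**Theorem 6** *Let $(\omega_k)$ be positive and nonincreasing. In each of the following cases there are $F\in C^\infty$ with $F(0)=0$ and a run of Broyden's method such that $u^k\to0$ r-linearly, $\zeta_k\le\omega_k$ for all $k$, and the stated properties hold.*

1) *Case $n\ge3$ and $(\omega_k)\notin\ell^2$: We have $F'(0)=I$ and $d(\hat s^k,e_1)\le\omega_k$ for all $k$, and $(B_k)$ diverges.*
2) *Case $n\ge2$ and $(\omega_k)\in\ell^2\setminus\ell^1$: We have $F'(0)=I$, and $(B_k)$ converges although $\sum_k\varepsilon_k=\infty$.*
3) *Case $n\ge2$ and $(\omega_k)\notin\ell^1$: We have $F'(0)=0$, and $(B_k)$ diverges.*

*Proof* We use the Abel–Dini theorem in the following form. If $\tau_j>0$ and $\sum_j\tau_j=\infty$, then

$$\psi_j:=\frac1{2+\tau_0+\dots+\tau_j}\qquad\text{satisfies}\qquad\sum_j\tau_j\psi_j=\infty,\quad\sum_j\tau_j\psi_j^2<\infty. \tag{16}$$

Parts 1) and 2) rest on a common model. Put $\theta_j:=\min\{1,\omega_{3j}\}$, $\tau_j:=\sin^2\theta_j$ and $b^0:=e_2/11$. Let $z^j\perp e_1$ be unit vectors, to be chosen below, and let $(b^j)$ be given by (14). Define
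$$t^{3j}:=\cos\theta_j\,e_1+\sin\theta_j\,z^j,\qquad t^{3j+1}:=t^{3j+2}:=e_1.$$
Starting from $c^0:=b^0$, set
$$c^{k+1}:=c^k-\bigl((c^k)^Tt^k\bigr)t^k,\qquad C_k:=I+e_1(c^k)^T,\qquad r_k:=\frac{(c^k)^Tt^k}{1+(c^{k+1})^Te_1}.$$
Since $\|c^k\|\le1/11$, the matrices $C_k$ and their inverses are bounded, and $|r_k|\le1/10$.

All $b^j$ are orthogonal to $e_1$. If $c^{3j}=b^j$, then $c^{3j+1}=b^j-\sin\theta_j\,((b^j)^Tz^j)\,t^{3j}$, and removing the $e_1$-component of this vector leaves $b^{j+1}$. By induction, $c^{3j+2}=c^{3j+3}=b^{j+1}$ for all $j$.

The first equation in (13) holds with $\sigma_k=1$ by construction. The second holds for $k=3j$ and $k=3j+1$ because $t^{k+1}=e_1$. For $k=3j+2$ both of its sides vanish. Lemma 7 thus provides a run with $\hat s^k=\pm t^k$ and $B_k\simeq C_k$. It satisfies $d(\hat s^k,e_1)\le\omega_k$ for all $k$ and
$$\zeta_{3j}\le\theta_j\le\omega_{3j},\qquad\zeta_{3j+1}=0,\qquad\zeta_{3j+2}\le\theta_{j+1}\le\omega_{3j+2}.$$

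**Proof of 1):** Monotonicity and $(\omega_k)\notin\ell^2$ imply $\sum_j\tau_j=\infty$. Choose $(z^j)$ by Lemma 8, with $Z=\langle e_2,e_3\rangle$ and $\psi_j$ from (16). Then $C_{3j}=I+e_1(b^j)^T$ diverges, and so does $(B_k)$.

**Proof of 2):** Take $z^j:=e_2$. Then $b^{j+1}=(1-\tau_j)b^j$ with $\tau_j<1$ and $\sum_j\tau_j<\infty$, so $\inf_j\|b^j\|>0$. By monotonicity, $\sum_j\theta_j=\infty$. Hence $\|C_{3j+1}-C_{3j}\|=\|b^j\|\sin\theta_j$ is not summable, and neither is $(\varepsilon_k)$. Convergence of $(B_k)$ follows from Theorem 2.

**Proof of 3):** Now let $\tau_j:=\min\{1,\omega_{2j+1}\}$, which is not summable, and let $\theta_j:=\tau_j\psi_j$ with $\psi_j$ from (16). Then $\theta_j\le\min\{\frac12,\omega_{2j+1}\}$, $\sum_j\theta_j=\infty$ and $\sum_j\theta_j^2<\infty$. With $\phi_j:=\sum_{l<j}\theta_l$ put
$$t^j:=\cos\phi_j\,e_1+\sin\phi_j\,e_2,\qquad w^j:=-\sin\phi_j\,e_1+\cos\phi_j\,e_2,\qquad P_j:=I-t^j(t^j)^T.$$
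Let $h_j:=10^{-j}$ and $\eta_j:=\eta\,10^{-j^2}$, where $\eta\in(0,\frac1{10}]$. We prescribe the steps
$$s^{2j}:=\eta_jh_jt^j,\qquad s^{2j+1}:=h_jt^j.$$
They satisfy $\zeta_{2j}=0$ and $\zeta_{2j+1}\le\theta_j\le\omega_{2j+1}$.

Define $B_0:=I$ and $B_{k+1}:=B_kT_k^{-1}$, with $T_k$ from (8) and $\sigma_k=1$. Explicitly,
$$T_{2j}^{-1}=P_j+\frac{\eta_j}{1+\eta_j}t^j(t^j)^T,\qquad T_{2j+1}=I+\frac{\eta_{j+1}}{10}t^{j+1}(t^j)^T.$$
As $\|P_j\|=1$ and $\sum_j\eta_j\le2\eta$, the $B_k$ are bounded uniformly in $k$ and $\eta$, and $B_{2j+2}=B_{2j}P_j+O(\eta_j)$. Summing these errors gives
$$\|B_{2j+2}-P_0\cdots P_j\|\le C\eta$$
with $C$ independent of $j$ and $\eta$. On the other hand,
$$(w^0)^TP_0\cdots P_j=\Bigl(\prod_{l<j}\cos\theta_l\Bigr)(w^j)^T.$$
The cluster points of these row vectors form a circle of radius $\gamma:=\prod_l\cos\theta_l>0$. Fix $\eta$ with $C\eta<\gamma$. Then $(B_k)$ diverges.

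It remains to construct $F$. The points $p^j:=u^{2j}$ from (12) satisfy $0.87h_j\le\|p^j\|\le1.23h_j$. Hence $\|p^{j+1}\|\le\|p^j\|/2$ and $\|u^{2j+1}-p^j\|=\eta_jh_j\le\|p^j\|/8$. The affine map
$$L_j(u):=-\eta_jh_jB_{2j}t^j+\frac{\eta_j}{1+\eta_j}B_{2j}(u-p^j)$$
satisfies $L_j(u^{2j})=-B_{2j}s^{2j}$ and
$$L_j(u^{2j+1})=-\frac{\eta_j}{1+\eta_j}h_jB_{2j}t^j=-B_{2j+1}s^{2j+1}.$$
Its coefficients are $O(\eta_j)$, hence $O(\|p^j\|^N)$ for every $N$. The function $F:=f$ from Lemma 6 therefore satisfies (12) and $F'(0)=0$. □

*Remark 4* For $\omega_k=(k+1)^{-1/2}$, part 1) gives a divergent sequence $(B_k)$ for which $(\zeta_k)$ and $(d(\hat s^k,e_1))$ belong to every $\ell^p$ with $p>2$. Its steps lie in a three-dimensional subspace. Thus, for $n\geq3$, the exponent 2 cannot be increased in Theorem 2 or in part 2) of Theorem 4, and the bound $\dim Z\le2$ in Theorem 2 cannot be increased either. Part 3) shows that condition (4) is not sufficient without invertibility of $A$.

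*Remark 5* The choice $(C_k)\equiv I$, $(r_k)\equiv0$ is a model for arbitrary unit vectors $t^k$. By Lemma 7, every sequence of directions occurs, up to signs, in a run with $B_k\to F'(\bar u)=I$. This includes uniformly linearly independent directions, for which no example with $n>1$ was known to the author of [11, 13]. It also shows that no restriction on the lines $\langle\hat s^k\rangle$ alone is necessary for convergence, which explains why the step lengths appear in (3).

## 6 Summary

We have studied runs of the Broyden–like method that satisfy (1), with arbitrary parameters $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. At a regular root the matrices converge exactly when the skew-symmetric series (3) converges. Square summability of $(\zeta_k)$ is then sufficient, and it holds whenever only one singular value of $B_k-F'(\bar u)$ tends to zero. The possible cluster points of divergent sequences at regular roots are precisely the matrices satisfying (5). For $C^\infty$ maps, the optimal summability exponent for $(\zeta_k)$ is 2 at regular roots when $n\ge3$, and 1 for unrestricted Jacobians when $n\ge2$.
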